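\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\MH}{\mathcal{H}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\One}{\mathbf{1}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Tdim}{Tdim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\title{Closure bounds for Littlestone and threshold dimensions\\ by direct induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Applying a Boolean aggregation rule to $k$ classes of Littlestone dimension at most $d$ yields a class of Littlestone dimension $O(kd\log k)$. We prove this theorem from the definition, by a single induction on the depth of a tree. The proof uses no covering numbers, no Sauer--Shelah lemma and no learning algorithm. It gives the optimal leading constant, as we show by a matching example. We also give short self-contained proofs of the upper and lower bounds of Ghazi et al.\ (ALT 2021) for the threshold dimension.
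\end{abstract}

\section{Introduction}
Fix a set $X$, classes $\MH_1,\ldots,\MH_k$ of classifiers $h:X\to\{0,1\}$, and an \emph{aggregation rule} $G:\{0,1\}^k\to\{0,1\}$. Each choice of $h_1\in\MH_1,\ldots,h_k\in\MH_k$ gives a classifier $G(h_1,\ldots,h_k):x\mapsto G(h_1(x),\ldots,h_k(x))$, and these classifiers form the class $G(\MH_1,\ldots,\MH_k)$. A \emph{closure bound} controls the dimension of this class by the dimensions of its $k$ constituents.

The model for such results is Dudley's bound for the VC dimension \cite{Dud78}. Alon et al.~\cite{ABMS20} considered the Littlestone dimension (Definition~\ref{def:ldim}) and the threshold dimension (Definition~\ref{def:tdim}). For constituents of dimension at most $d$, Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM21} improved their bounds to $O(kd\log k)$ and $2^{O(kd\log k)}$, respectively, and showed that both are nearly tight. Their proofs rest on a Sauer--Shelah lemma for covers of trees \cite{RST15} and on Ramsey's theorem. In the language of mistake bounds, the first bound goes back to Auer and Long \cite{AL99}. Geneson and Tang \cite{GT24} sharpened it to $(1+o(1))kd\log k$ and gave examples of dimension $\frac12kd\log k$ for $k$ a power of two. (All logarithms are to base $2$.) These two works construct and analyze a weighted-majority learner. The purpose of this note is to show that one recursion can replace both the covers and the learner. Specifically:
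\begin{enumerate}
\item We prove the $O(kd\log k)$ bound for the Littlestone dimension (Proposition~\ref{prop:ldim-ub}) by counting the leaves of a tree that the aggregated class can reach. This is our main contribution; Section~\ref{sec:compare} compares it with the earlier proofs and says what it takes from them. The same count gives $(1+o(1))kd\log k$, and we show that this is attained (Observation~\ref{obs:ldim-lb}).
\item For the threshold dimension, a similar recursion gives the upper bound $(2k)^{k(2d+1)}$ (Proposition~\ref{prop:tdim-ub}), and a random mask gives the lower bound $2^{k\lfloor d/2\rfloor}$ with $3k$ classes (Proposition~\ref{prop:tdim-lb}). These two proofs keep the outline of \cite{GGKM21} but need none of the results cited there.
\end{enumerate}

\section{Bounds for Littlestone dimension}
\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, and $\One[\cdot]$ for the indicator of a condition. A \emph{tree} of depth $0$ is a single leaf. A tree $T$ of depth $n\ge1$ consists of a root, labeled by a point $x\in X$, and two trees $T_0,T_1$ of depth $n-1$. A classifier $f$ moves from the root into $T_{f(x)}$ and continues in the same way until it \emph{reaches} a leaf. Let $\rho(\MF,T)$ be the number of leaves of $T$ reached by members of a class $\MF$.

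\begin{defn}[Littlestone dimension \cite{Lit88}]
\label{def:ldim}
A class $\MF$ {\normalfont shatters} a tree $T$ of depth $n$ if $\rho(\MF,T)=2^n$. For nonempty $\MF$, the {\normalfont Littlestone dimension} $\Ldim(\MF)\ge0$ is the supremum of the depths of the trees that $\MF$ shatters.
\end{defn}

\subsection{A direct proof}
With $D=kd$ and $k\ge2$, the next proposition gives the $O(kd\log k)$ bound of \cite[Proposition 2.3]{GGKM21}.

\begin{proposition}
\label{prop:ldim-ub}
Suppose that $\MH_1,\ldots,\MH_k\subseteq\{0,1\}^X$ are nonempty and $\sum_{i}\Ldim(\MH_i)\le D<\infty$. Then every $G:\{0,1\}^k\to\{0,1\}$ satisfies
\[
\Ldim(G(\MH_1,\ldots,\MH_k))\le 2.41\,D\log(2k).
\]
\end{proposition}

The idea is that one of the two subtrees below a node can be entered only by lowering the dimension of some constituent. The following lemma turns this into a count.

\begin{lemma}
\label{lem:leaves}
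In the setting of Proposition~\ref{prop:ldim-ub}, every tree $T$ of depth $n$ satisfies
\[
\rho(G(\MH_1,\ldots,\MH_k),T)\le(3/2)^n(2k)^D.
\]
\end{lemma}

\begin{proof}
We use induction on $n$, for all classes and all $D$ at once. For $n=0$ there is only one leaf.

Let $n\ge1$ and let $x$ label the root. For each $i$ choose a bit $b_i$ such that $\MH_i':=\{h\in\MH_i:h(x)\ne b_i\}$ is empty or has smaller dimension than $\MH_i$. If neither bit worked, we could join two shattered trees of depth $\Ldim(\MH_i)$ below $x$ and obtain a deeper tree shattered by $\MH_i$.

Put $y=G(b_1,\ldots,b_k)$. If $G(h_1,\ldots,h_k)$ enters $T_{1-y}$, then $h_i(x)\ne b_i$ for some $i$, that is, $h_i\in\MH_i'$. Therefore, by the induction hypothesis,
\begin{align*}
\rho(G(\MH_1,\ldots,\MH_k),T)
&\le\rho(G(\MH_1,\ldots,\MH_k),T_y)+\sum_{i:\,\MH_i'\ne\emptyset}\rho(G(\MH_1,\ldots,\MH_i',\ldots,\MH_k),T_{1-y})\\
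&\le(3/2)^{n-1}(2k)^D+k\,(3/2)^{n-1}(2k)^{D-1}=(3/2)^n(2k)^D.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ldim-ub}]
If a tree of depth $n$ is shattered, then $2^n\le(3/2)^n(2k)^D$ by Lemma~\ref{lem:leaves}. Hence $n\le D\log(2k)/\log(4/3)\le2.41\,D\log(2k)$.
\end{proof}

For any $0<\epsilon<1$, the same lines remain valid with $1+\epsilon$ and $k/\epsilon$ in place of $3/2$ and $2k$. Taking $\epsilon=1/\log k$ for $k\ge3$ recovers the upper bound of \cite{GT24}:
\begin{equation}
\label{eq:sharp}
\Ldim(G(\MH_1,\ldots,\MH_k))\le\frac{D\log(k/\epsilon)}{1-\log(1+\epsilon)}=D\,\bigl(\log k+\log\log k+O(1)\bigr).
\end{equation}

The following example shows that the leading term of \eqref{eq:sharp} is correct, which removes the factor $2$ between the bounds of \cite{GT24}. Its tree is a succession of binary searches, like the one used for permutations in \cite{FGLS23}.

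\begin{observation}
\label{obs:ldim-lb}
For all $k,d\ge1$ there are classes $\MH_1,\ldots,\MH_k$ on a common domain such that:
\begin{enumerate}
\item $\Ldim(\MH_i)\le d$ for every $i$.
\item $\Ldim(\mathrm{OR}(\MH_1,\ldots,\MH_k))\ge kd(\log k-3)$.
\end{enumerate}
\end{observation}

\begin{proof}
The domain consists of the pairs $(u,S)$ with $u\in[kd]$ and $S\subseteq[k]$. Let $\MH_i$ consist of the classifiers
\[
h_{i,A}(u,S)=\One[u\in A\text{ and }i\in S],\qquad A\subseteq[kd],\ |A|\le d.
\]
Suppose that $\MH_i$ shatters a tree whose all-ones branch carries the labels $(u_1,S_1),\ldots,(u_n,S_n)$. Some $h_{i,A}$ follows this branch, so $u_t\in A$ and $i\in S_t$ for all $t$. If $u_s=u_t$ with $s<t$, each member of $\MH_i$ would take the same value on the $s$th and $t$th labels, and none could leave the branch at step $t$. So the $u_t$ are distinct and $n\le d$.

Now place balls $1,\ldots,kd$ in $k$ bins of capacity $d$, and let $A_i$ be the content of bin $i$. Then $\bigvee_ih_{i,A_i}(u,S)$ tells whether the bin of ball $u$ belongs to $S$. We build a tree that treats the balls in order. Once a branch has fixed the bins of balls $1,\ldots,u-1$, at least $m=k-\lfloor(u-1)/d\rfloor$ bins have room. Select $2^{\lfloor\log m\rfloor}$ of them, and spend $\lfloor\log m\rfloor$ levels on a binary search among these for the bin of ball $u$. Every leaf describes a valid placement, whose classifier reaches that leaf. The depth is $d\sum_{m=1}^k\lfloor\log m\rfloor\ge d(\log(k!)-k)\ge kd(\log k-3)$.
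\end{proof}

The lower bound $k\lfloor d-\log k\rfloor$ of \cite[Observation 2.5]{GGKM21} uses $k$ copies of one class. For that version, take the indicators of the subsets of $[kd]$ of size at most $d$. This class has dimension at most $d$, again by the all-ones branch. Its $k$-wise OR contains every classifier on $[kd]$, and so has dimension $kd$.

\subsection{Counting leaves vs.~covers and weighted voting}
\label{sec:compare}
Nothing in this subsection is needed for the proofs. Its purpose is to credit the ingredients of Lemma~\ref{lem:leaves} and to record which steps of the earlier arguments have been removed.

The bit $b_i$ is the prediction of Littlestone's Standard Optimal Algorithm \cite{Lit88}. The count $\rho$ underlies the tree shattering coefficient of Zhang and Chaudhuri \cite{ZC16} and the thicket shatter function of Bhaskar \cite{Bha17}. For $k=1$, our recursion is the one behind Bhaskar's Sauer--Shelah lemma. The point of Lemma~\ref{lem:leaves} is that this recursion can be run on the aggregated class itself, at the price of a factor $k$ in one term. The whole closure theorem then takes no more work than that one-class lemma.

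The proof in \cite{GGKM21} has four steps. It bounds the $0$-covering number of each $\MH_i$ by the lemma of \cite{RST15}, whose own proof is an induction on trees. It then builds a product cover, proves that a cover on a shattered tree of depth $n$ has at least $2^n$ elements, and solves $2^n\le(en/d)^{kd}$ for $n$. One can follow the same plan with the experts of \cite{BPS09} in place of covers, or with $\max_T\rho(\MF,T)$ over trees of depth $n$, which is shown to be submultiplicative under XOR in \cite[Lemma 17]{ZC16}. These variants still need a one-class bound, a separate product step and the final estimate. Covers are used in \cite{GGKM21} because the counts $\rho(\MH_i,T)$ on a fixed tree carry too little information, and \cite{ABMS20} also report knowing no proof through the thicket shatter function. Lemma~\ref{lem:leaves} avoids this obstacle because it never counts the leaves reached by a constituent.

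The closest earlier argument is that of Auer and Long \cite{AL99} and Geneson and Tang \cite{GT24}. In the version of \cite{GT24}, a master learner keeps a growing pool of weighted tuples of learners and predicts by their vote. After a mistake, each tuple that voted wrongly is replaced by lighter copies, which receive different guessed feedback. The analysis bounds the total weight from above, and from below by tracking a tuple whose feedback was always correct. Littlestone's theorem, that $\Ldim$ equals the optimal mistake bound, is then needed in both directions to obtain a statement about dimensions. The idea of charging a wrong aggregate to a single constituent comes from this line of work, and it leads to the same constants here. Our proof keeps that idea and dispenses with the learners, the pool, the vote, the invariant and the passage through mistake bounds.

\section{Bounds for threshold dimension}

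\begin{defn}[Threshold dimension]
\label{def:tdim}
The {\normalfont threshold dimension} $\Tdim(\MF)$ is the supremum of the integers $N\ge0$ for which some $x_1,\ldots,x_N\in X$ and $f_1,\ldots,f_N\in\MF$ satisfy $f_p(x_q)=\One[p\ge q]$ for all $p,q\in[N]$.
\end{defn}

The next proposition implies \cite[Proposition 3.2]{GGKM21}. As in that paper, we compare $f_p(x_q)$ with $f_q(x_p)$. In place of the appeal to Ramsey's theorem, we recurse on a sum of $k$ ranks, as in Lemma~\ref{lem:leaves}. This is the classical recursion of \cite{ES35,Ste59} applied directly, and it halves the exponent obtained in \cite{GGKM21}.

\begin{proposition}
\label{prop:tdim-ub}
Suppose that $\MH_1,\ldots,\MH_k\subseteq\{0,1\}^X$ have threshold dimension at most $d$. Then every $G:\{0,1\}^k\to\{0,1\}$ satisfies
\[
\Tdim(G(\MH_1,\ldots,\MH_k))<(2k)^{k(2d+1)}.
\]
\end{proposition}

\begin{proof}
Let $x_p$ and $f_p=G(h_{p,1},\ldots,h_{p,k})$, for $p\in[N]$, be as in Definition~\ref{def:tdim}. Write $p\to_iq$ if $h_{p,i}(x_q)=0$ and $h_{q,i}(x_p)=1$. For $p\ne q$ we have $f_p(x_q)\ne f_q(x_p)$, so $p\to_iq$ or $q\to_ip$ for some $i$.

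Call $p_1,\ldots,p_m$ an \emph{$i$-ladder} if $p_a\to_ip_b$ whenever $a<b$. Such a ladder has $h_{p_{2a},i}(x_{p_{2b-1}})=\One[a\ge b]$ for $1\le a,b\le m/2$, so $m\le2d+1$. For $S\subseteq[N]$, let $r(S)$ be the sum over $i$ of the length of a longest $i$-ladder in $S$. As $r([N])\le k(2d+1)$, it suffices to prove $|S|<(2k)^{r(S)}$, which we do by induction on $|S|$.

This holds for $S=\emptyset$. Otherwise fix $p\in S$. Then $S\setminus\{p\}$ is the union of the $2k$ sets $\{q\in S:p\to_iq\}$ and $\{q\in S:q\to_ip\}$, $i\in[k]$. Each of them has a smaller value of $r$ than $S$, since $p$ extends its longest $i$-ladder at one end. Hence $|S|\le1+2k\bigl((2k)^{r(S)-1}-1\bigr)<(2k)^{r(S)}$.
\end{proof}

The lower bound $2^{k\lfloor d/5\rfloor}$ of \cite[Proposition 3.4]{GGKM21} takes a lexicographic product of a random construction for the OR of two classes, quoted from \cite{ABMS20}. We keep the product and use XOR instead of OR, so that the construction needs only one union bound.

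\begin{proposition}
\label{prop:tdim-lb}
For all $k,d\ge1$ there are classes $\MH_1,\ldots,\MH_{3k}$ on a common domain and a rule $G$ such that:
\begin{enumerate}
\item $\Tdim(\MH_i)\le d$ for every $i$.
\item $\Tdim(G(\MH_1,\ldots,\MH_{3k}))=2^{k\lfloor d/2\rfloor}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $M=2^{\lfloor d/2\rfloor}$, and regard an $M\times M$ binary matrix as the class of its rows. Let $A$ be a uniformly random such matrix and let $B(a,z)=A(a,z)\oplus\One[a\ge z]$, so that $B$ is also uniform. Threshold dimension above $d$ requires prescribed entries on some $d+1$ distinct rows and $d+1$ distinct columns. The probability that this occurs in $A$ or in $B$ is at most $2M^{2(d+1)}2^{-(d+1)^2}\le2^{-d}<1$. Fix $A$ and $B$ for which it does not occur. The identity matrix $I$ has threshold dimension $1$, as none of its columns contains two ones.

On the domain $[M]^k$, take the $3k$ classes $\{x\mapsto C(a,x_j):a\in[M]\}$ with $C\in\{A,B,I\}$ and $j\in[k]$. Each has the threshold dimension of its matrix $C$. Let $G$ find the first $j$ whose $I$-bit is $0$ and return the XOR of the $A$-bit and the $B$-bit with that index; if there is no such $j$, let it return $1$. Given $a\in[M]^k$, choose row $a_j$ in the three classes with index $j$. The resulting classifier is $x\mapsto\One[a\ge x]$ in the lexicographic order. So the threshold dimension equals the size $M^k$ of the domain.
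\end{proof}

\section{Future work}
By \eqref{eq:sharp} and Observation~\ref{obs:ldim-lb}, the optimal closure bound for the Littlestone dimension is $(1+o(1))kd\log k$ as $k\to\infty$, uniformly in $d\ge1$. We do not know whether the term $kd\log\log k$ in the upper bound is needed. For the threshold dimension, our arguments leave the same factor $\log k$ between the two exponents as those of \cite{GGKM21}.

\end{document}
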